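# Locally Private Content Popularity Estimation at High Privacy: The Minimax Kantorovich Error on Every Finite Metric Space, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-driven caching protects a provider's revenue against every popularity distribution in a Kantorovich ball around a privately collected reference distribution. We determine the smallest valid radius of this ball, up to universal constants, on every finite metric space of contents. The setting has $Q$ independent users with pure $\epsilon$-local differential privacy, where $\epsilon\le2$ and $Q\epsilon^2\ge1$. The confidence level is $1-e^{-q}$, where $1\le q\le(Q\epsilon^2)^{1/3}$. The radius is given by two Gaussian functionals of $O(\epsilon\sqrt Q)$ representative files. No logarithmic factor is lost, and the catalog may be arbitrarily larger than the number of users. One non-interactive bit per user, with public randomness, attains this radius, and the matching lower bound covers fully interactive protocols. We evaluate both functionals for content taxonomies and show that covering numbers do not determine the radius.**

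***Index Terms*—Caching, local differential privacy, Kantorovich metric, data-driven optimization, minimax estimation**

## I. Introduction

In an information-centric network, a content provider (CP) leases storage at access points and fills it with popular files. Popularity has to be learned from users, whose preferences are sensitive. In [1], Zhang et al. collect these preferences with the local differential privacy (LDP) mechanism dBitFlip [2]. They then maximize the worst-case revenue over all distributions within a tolerance level $\theta$ of the noisy reference distribution. Their main result, Proposition 1 of [1], relates $\theta$ to the privacy budget and the confidence level under the Kantorovich metric.

A tolerance level that is too large wastes revenue, and one that is too small voids the guarantee. The relationship in [1] concerns one mechanism and sees the catalog only through its size and diameter. In this work, we find the best tolerance level over all mechanisms as a function of the whole metric. Throughout, the $Q$ users are independent, $0<\epsilon\le2$, and $m=Q\epsilon^2\ge1$. Our contributions are the following.

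- For every finite metric space and $1\le q\le m^{1/3}$, the optimal tolerance level at confidence $1-e^{-q}$ is within universal constants of
$$\frac{\Gamma+\sqrt q\,\Lambda}{\epsilon\sqrt Q}.$$
Here $\Gamma$ and $\Lambda$ depend only on the metric on $O(\sqrt m)$ greedily chosen files. The minimax expected error is of order $\Gamma/(\epsilon\sqrt Q)$.
- The upper bound uses one non-interactive bit per user, while the lower bound allows biased estimators and repeated queries. In the above range, interaction therefore gains at most a universal constant factor, whatever the metric.
- We give explicit formulas for $\Gamma$ and $\Lambda$ on content taxonomies. We also exhibit two catalogs with comparable covering numbers whose optimal errors differ by an unbounded factor.

Section II reviews earlier work, and Section III describes the model. Section IV presents the mechanism and proves the main theorem. Section V evaluates it on specific catalogs and compares it with [1]. Section VI concludes.

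## II. Related Work

In [3], the authors developed minimax theory under LDP, including multinomial estimation and a randomizer for Euclidean balls. In [4], the authors studied integral probability metrics generated by Sobolev balls and left a logarithmic gap at the critical smoothness. The closest work is that of Liu, Chang and Hu [5], who closed this gap, also for interactive protocols. They obtained the rates $m^{-1/2}(\log m)^{3/2-1/s}$ for critical Besov losses with fine index $s$ on the torus. For positive smooth densities on an interval, they obtained the squared 2-Wasserstein risk $(\log m)^2/m$, using the hierarchical mechanism of [6]. Those results concern fixed domains and large $m$, and their lower bounds use Fourier expansions. In comparison, our metric is arbitrary and our constants do not depend on it.

For general linear queries, the authors of [7] combined nets with local randomizers. In [8], the authors characterized non-interactive sample complexity by a factorization norm, up to polylogarithmic factors in the accuracy and the number of queries. The Kantorovich metric can involve exponentially many queries. In [9], the authors optimized over ellipsoids containing the data domain and proved near optimality among unbiased mechanisms for $\ell_p$ losses with $p\ge2$. Our functionals adapt their definition to the Kantorovich norm. Covering-number bounds on general metric spaces, with logarithmic losses, are known for centrally private synthetic data [10] and for private testing [11].

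Our mechanism is assembled from known parts: a net [7], ellipsoid scaling [9], and the randomizer of [3] in the one-bit form used in [5]. The new part is the matching converse. It uses integration by parts under a prior, as in the van Trees inequality [12]. It also uses the fact that the Hessian of a potential is a Stein kernel for its gradient [13], and Gaussian interpolation as in [14]. To our knowledge, no earlier result determines the locally private Kantorovich error within universal constants on all finite metric spaces.

## III. Network Model and Preliminaries

### A. System Description

The catalog $\Omega$ contains $F\ge2$ files and has a public metric $\rho$ with diameter $\varnothing$. The preferences $X_1,\dots,X_Q$ are independent draws from an unknown distribution $\mathbb P$. For a signed measure $\mu$ of total mass zero, let $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$ and
$$\|\mu\|=\max\{\langle f,\mu\rangle: f\text{ is 1-Lipschitz}\}.$$
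The Kantorovich metric is $d_K(\mathbb P_0,\mathbb P)=\|\mathbb P_0-\mathbb P\|$. The Fortet–Mourier metric of [1] is the special case where $\rho$ is the shortest-path metric of its cost function.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

### B. Threat Model

Users follow the protocol and trust no other party. The adversary, who may be the CP, sees the entire transcript $t$, including the public randomness. The CP may query users adaptively and repeatedly, with $\epsilon$ as each user's total budget.

### C. Local Differential Privacy Preliminaries

***Definition 1:*** A protocol is $\epsilon$-LDP if, given the preferences, its transcript has density $\prod_{u=1}^Qp_u(t,X_u)$ with respect to a fixed measure, where $1\le p_u(t,x)\le e^\epsilon$.

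This includes the usual fully interactive protocols (see [5]). Each message depends on one preference and on the past, so the density factors over users. Privacy bounds the ratio of any two values of a factor by $e^\epsilon$. The minimum of each factor can then be absorbed into the measure.

***Definition 2:*** The optimal tolerance level $\theta^*(\eta)$ is the infimum of all $\theta$ for which some $\epsilon$-LDP protocol and reference distribution $\mathbb P_0=\mathbb P_0(t)$ satisfy $\Pr(d_K(\mathbb P_0,\mathbb P)\le\theta)\ge\eta$ for every $\mathbb P$. The minimax error $\mathcal R^*$ is the infimum of $\sup_{\mathbb P}\mathbb E\,d_K(\mathbb P_0,\mathbb P)$ over the same choices.

We use three classical facts.

- **Gaussian concentration** [15, Thm. 5.5]. If $g$ is standard Gaussian and $\phi$ is $\sigma$-Lipschitz, then $\mathbb Ee^{s\phi(g)}\le e^{s\mathbb E\phi(g)+s^2\sigma^2/2}$.
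- **Brascamp–Lieb inequality** [16]. If $z$ has density $e^{-V}$ on an open convex set and $\nabla^2V\succeq I$, then $\operatorname{Var}\phi(z)\le\mathbb E|\nabla\phi(z)|^2$ for every square-integrable $C^1$ function $\phi$.
- **Borell's lemma** [17]. If $Z$ is log-concave and $p=\Pr(\|Z\|\le r)>1/2$, then $\Pr(\|Z\|>sr)\le((1-p)/p)^{(s+1)/2}$ for $s\ge1$. In particular, $p\ge0.55$ implies $\mathbb E\|Z\|\le Cr$.

## IV. Data-Driven Popularity Estimation with the Optimal Tolerance Level

### A. Protecting Content Preference with One Bit

Order the files by farthest-first traversal [18]. The file $x_0$ is arbitrary, and $x_k$ is a file farthest from $\{x_0,\dots,x_{k-1}\}$, at distance $\rho_k$. The sequence $\rho_k$ is nonincreasing, and we put $\rho_F=0$. Set
$$K=\min\{F,\lceil\sqrt m\rceil+1\},\qquad S=\{x_0,\dots,x_{K-1}\}.$$
Every file is within $\rho_K$ of $S$.

Let $G$ be a centered Gaussian signed measure on $S$ with total mass zero. Denote by $s_G(f)$ the standard deviation of $\langle f,G\rangle$, and by $\sigma(G)$ its maximum over 1-Lipschitz $f$.

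***Definition 3:*** $G$ is a *design* if $s_G(f)\ge|f(x)-f(y)|$ for all functions $f$ and all $x,y\in S$. Taking infima over designs, define
$$\Gamma=\inf_G\mathbb E\|G\|,\qquad\Lambda=\inf_G\sigma(G).$$

Designs are nondegenerate. A nondegenerate $G$ equals $Bg$, where $g$ is standard Gaussian and $B$ is an isomorphism onto the zero-mass measures on $S$. The norm $|\mu|_G=|B^{-1}\mu|$ is dual to $s_G$. Hence $G$ is a design exactly when $|\delta_x-\delta_y|_G\le1$ for all $x,y\in S$, and
$$\sigma(G)=\max\{\|\mu\|:|\mu|_G\le1\}.\tag{1}$$

The CP publishes a design $G=Bg$ and independent standard Gaussian vectors $g_u$. User $u$ rounds $X_u$ to a nearest file $X'_u\in S$ and computes $v_u=B^{-1}(\delta_{X'_u}-\delta_{x_0})$. With $\kappa=\tanh(\epsilon/2)$, the user reports a bit $y_u\in\{-1,1\}$ such that
$$\Pr(y_u=1\mid X_u,g_u)=\tfrac12\big(1+\kappa|v_u|\operatorname{sgn}\langle g_u,v_u\rangle\big).$$

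***Lemma 1:*** This mechanism is $\epsilon$-LDP, and $\mathbb E[y_ug_u\mid X_u]=\kappa\sqrt{2/\pi}\,v_u$.

*Proof:* Since $|v_u|\le1$, likelihood ratios are at most $(1+\kappa)/(1-\kappa)=e^\epsilon$. The identity follows from $|v|\,\mathbb E[g\operatorname{sgn}\langle g,v\rangle]=\sqrt{2/\pi}\,v$. ■

### B. Data-Driven Analysis of Content Popularity

*1) Reference Distribution Construction:* The CP computes
$$\tilde{\mathbb P}=\delta_{x_0}+\frac{\sqrt{\pi/2}}{\kappa Q}\sum_uy_uBg_u.$$
It takes for $\mathbb P_0$ a probability distribution closest to $\tilde{\mathbb P}$ in the norm $\|\cdot\|$.

*2) Convergence Rate Analysis:* We first give the counterpart of Proposition 1 of [1].

***Proposition 1:*** Fix a design $G$ and let $\theta_0=\rho_K+\sqrt{8\pi}\,\mathbb E\|G\|/(\kappa\sqrt Q)$. Then $\mathbb E\,d_K(\mathbb P_0,\mathbb P)\le\theta_0$, and for every $\theta\ge\theta_0$,
$$\Pr(d_K(\mathbb P_0,\mathbb P)\le\theta)\ge1-\exp\Big(-\frac{\kappa^2(\theta-\theta_0)^2}{16\pi\sigma(G)^2}\,Q\Big).$$

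*Proof:* Let $\mathbb P'$ be the law of $X'_u$ and let $Z=2(\tilde{\mathbb P}-\mathbb P')$. The triangle inequality gives $d_K(\mathbb P_0,\mathbb P)\le\rho_K+\|Z\|$. By Lemma 1, $Z$ is a centered sum of independent vectors.

If $\chi_u$ are independent uniform signs, the vectors $\chi_uy_ug_u$ are independent standard Gaussians. Symmetrization therefore gives, for every convex $\Psi$,
$$\mathbb E\Psi(Z)\le\mathbb E\Psi\Big(\frac{4\sqrt{\pi/2}}{\kappa Q}\sum_u\chi_uy_uBg_u\Big)=\mathbb E\Psi\Big(\frac{\sqrt{8\pi}}{\kappa\sqrt Q}G\Big).$$
Taking $\Psi=\|\cdot\|$ proves the first claim. By (1), the map $g\mapsto\|Bg\|$ is $\sigma(G)$-Lipschitz. The second claim follows from the choice $\Psi=e^{s\|\cdot\|}$, Gaussian concentration and Chernoff's bound. ■

Our main result is that, with the best design, no protocol improves this by more than a constant factor.

***Theorem 1:*** Let $(\Omega,\rho)$ be any finite metric space with at least two points. Let $0<\epsilon\le2$, $m=Q\epsilon^2\ge1$ and $1\le q\le m^{1/3}$. Then
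$$\mathcal R^*\asymp\frac{\Gamma}{\sqrt m},\qquad\theta^*(1-e^{-q})\asymp\frac{\Gamma+\sqrt q\,\Lambda}{\sqrt m}.$$
The mechanism of Section IV-A attains both upper bounds with a single design, which does not depend on $q$.

The next two subsections contain the proof.

### C. Uncertainty Left by an Arbitrary Protocol

We show that, after a typical transcript, the posterior is about as spread out as some design. The obstacle is nonnegativity. When $K\asymp\sqrt m$, a Gaussian prior of the required width gives negative popularity to a constant fraction of the files, while a truncated prior has unbounded curvature. We prove that truncation costs only an additive single-scale term $a$, which every protocol has to pay in any case.

*1) Geometry of the Representative Files:* Let $L=\lfloor\log_2(K-1)\rfloor$. For $0\le j\le L$, *level* $j$ consists of the indices $k<K$ with $2^j\le k<2^{j+1}$. Write $j(k)$ for the level of $k$, and put
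$$r_j=\rho_{2^j},\qquad a=\max_j2^jr_j,\qquad\lambda_j=2^{L-j}.$$
Each $k$ in level $j$ has a *parent* $k^-<2^j$ with $\rho(x_k,x_{k^-})\le r_j$. This defines a tree rooted at $0$, and every path to the root meets each level at most once.

Fix $j_*$ attaining $a$. For $1\le i\le2^{j_*}$, let $\varphi_i=(r_{j_*}/2-\rho(\cdot,x_i))_+$. The files $x_0,\dots,x_{2^{j_*}}$ are $r_{j_*}$-separated. Thus the $\varphi_i$ have disjoint supports, every sum $\sum_i\pm\varphi_i$ is 1-Lipschitz, and
$$\|\mu\|\ge\sum_i|\langle\varphi_i,\mu\rangle|,\qquad\varphi_i(x_i)-\varphi_i(x_0)=r_{j_*}/2.\tag{2}$$
Apply (2) to a design. Also, if $K<F$, then $\rho_K\le r_L$ and $2^L\ge\sqrt m/2$. We obtain
$$a\le\sqrt{2\pi}\,\Gamma,\qquad\rho_K\le2a/\sqrt m.\tag{3}$$

***Lemma 2:*** Let $\mathcal B\subseteq\{1,\dots,K-1\}$. Suppose that $|f(x_k)-f(x_0)|\le5s_G(f)$ for all $f$ and all indices $k<K$ outside $\mathcal B$. Give the levels meeting $\mathcal B$ weights $b_j>0$ with sum at most $13$. With standard Gaussians $\xi_k$, independent of each other and of $G$, put
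$$G'=\sum_{k\in\mathcal B}b_{j(k)}^{-1/2}\xi_k(\delta_{x_k}-\delta_{x_{k^-}}).$$
Then $13(G+G')$ is a design.

*Proof:* Climb from any $k$ until the first index outside $\mathcal B$. The Cauchy–Schwarz inequality along this path gives
$$|f(x_k)-f(x_0)|\le5s_G(f)+\sqrt{13}\,s_{G'}(f)\le\sqrt{38}\,s_{G+G'}(f).$$
The claim follows because $2\sqrt{38}<13$. ■

*2) Curvature of the Likelihood:* For $1\le n<K$, identify $z\in\mathbb R^n$ with $\sum_kz_k(\delta_{x_k}-\delta_{x_0})$. Let $\tau=1/(32\sqrt m)$. If $R_1,\dots,R_n>0$ and $\sum_kR_k\le16\sqrt m$, then
$$\mathbb P_z=\delta_{x_0}+\tau\sum_{k=1}^n(R_k+z_k)(\delta_{x_k}-\delta_{x_0})\tag{4}$$
is a probability distribution on the box $|z_k|\le R_k$. Given a reference distribution $\mathbb P_0(t)$, let $\hat z$ minimize $d_K(\mathbb P_{\hat z},\mathbb P_0(t))$ over this box. Then
$$\tau\|z-\hat z\|\le2d_K(\mathbb P_0(t),\mathbb P_z).\tag{5}$$

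***Lemma 3:*** For each transcript of an $\epsilon$-LDP protocol, there is a matrix $J$ with $J_{kk}\le1$ such that the negative log-likelihood $W$ satisfies $0\preceq\nabla^2W(z)\preceq J$ throughout the box.

*Proof:* We have $W(z)=-\sum_u\log\langle p_u(t,\cdot),\mathbb P_z\rangle$. Let $d_u=(p_u(t,x_k)-p_u(t,x_0))_{k\le n}$. Then
$$\nabla^2W=\tau^2\sum_u\frac{d_ud_u^\top}{\langle p_u(t,\cdot),\mathbb P_z\rangle^2}\preceq J:=\tau^2\sum_ud_ud_u^\top.$$
Since $e^\epsilon-1\le4\epsilon$, we have $J_{kk}\le16\tau^2m\le1$. ■

*3) Prior Construction:* Take $n=K-1$ and $R_k=\lambda_{j(k)}^{3/4}\ge1$. This is allowed in (4), because
$$\sum_kR_k\le2^L\sum_j\lambda_j^{-1/4}\le7\cdot2^L\le14\sqrt m.$$
Let the $z_k$ be independent, with densities proportional to $e^{-z_k^2/2}(1-z_k^2/R_k^2)^8$ on $(-R_k,R_k)$. Put $\omega(s)=-8\log(1-s^2)$ and $w_k(s)=R_k^{-2}\omega''(s/R_k)\ge0$.

Fix a transcript. Let $e^{-V}$ be the posterior density and $\mathbb E_t$ the posterior expectation. By Lemma 3,
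$$I\preceq\nabla^2V(z)\preceq J+I+\operatorname{diag}(w_k(z_k)).\tag{6}$$
The posterior density vanishes to order eight at each face of the box. Hence
$$\mathbb E_t\langle\Phi,\nabla V\rangle=\mathbb E_t\operatorname{div}\Phi\tag{7}$$
for every locally Lipschitz field $\Phi$ which, together with its derivative, grows at most like the inverse square of the distance to the boundary. All fields used below are of this kind.

Define the finite positive numbers
$$\bar w_k=\mathbb E_tw_k(z_k),\qquad\zeta_k=\mathbb E_tw_k'(z_k)^2,\qquad\Xi=2^{-L}\sum_k\big(R_k^2\bar w_k+R_k^4\zeta_k\big).$$
We have $\omega''(s)\le C(1-s^2)^{-2}$ and $|\omega'''(s)|\le C(1-s^2)^{-3}$. The normalizing integrals of the priors are bounded below, since $R_k\ge1$. The prior means of $w_k$ and $(w_k')^2$ are therefore at most $CR_k^{-2}$ and $CR_k^{-6}$. As $n<2^{L+1}$, averaging over transcripts gives
$$\mathbb E\,\Xi\le C.\tag{8}$$

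*4) Extracting a Design from a Transcript:* Let $(Tz)_k$ be the sum of $z_l$ over the descendants $l$ of $k$, including $k$ itself. With $e_k$ the standard basis and $e_0=0$, we have $z=\sum_k(Tz)_k(e_k-e_{k^-})$. Let $T_j$ consist of the rows of $T$ in level $j$, so that $|T_je_k|\le1$.

Put $\beta_j=\lambda_j^{-1/8}$, and note that $\sum_j\beta_j\le13$. For $D\in[0,\infty)^n$, define
$$M_D=J+I+\sum_j\beta_jT_j^\top T_j+\operatorname{diag}(\bar w_k+D_k).$$
We choose $D$ so that no coordinate with fluctuating curvature has much influence on a coarse level.

***Lemma 4:*** There is a $D$ such that $A=M_D^{-1}$ and $G\sim N(0,A)$ satisfy, for all $j$ and $k$,
$$\zeta_k|T_jAe_k|^2\le\lambda_j^{-1/2},\qquad\sum_l|T_jAe_l|^2\le2^j\lambda_j^{1/8},\tag{9}$$
and
$$\Gamma\le C\big(\mathbb E\|G\|+a(1+\Xi)\big).\tag{10}$$

*Proof:* For every $D$, the inequality $M_D\succeq\beta_jT_j^\top T_j$ gives $T_jM_D^{-1}T_j^\top\preceq\beta_j^{-1}I$. Hence
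$$\operatorname{tr}(T_jM_D^{-1}T_j^\top)\le2^j\lambda_j^{1/8}.\tag{11}$$
Since $A\preceq I$, we have $A^2\preceq A$, and the second part of (9) follows.

Let $D$ minimize the continuous coercive function
$$\sum_j\lambda_j^{1/2}\operatorname{tr}(T_jM_D^{-1}T_j^\top)+\sum_kD_k/\zeta_k$$
over $[0,\infty)^n$. At the minimizer, the right derivative in $D_k$ is nonnegative. This says that $\sum_j\lambda_j^{1/2}|T_jAe_k|^2\le1/\zeta_k$, which proves the first part of (9). Comparing with $D=0$ and using (11), we also get
$$\sum_kD_k/\zeta_k\le2^L\sum_j\lambda_j^{-3/8}\le C2^L.\tag{12}$$

Let $\mathcal B=\{k:\bar w_k>1\text{ or }D_k>1\}$. For $k\ge1$ outside $\mathcal B$, we have $|e_k|_G^2=(M_D)_{kk}\le17$. Thus Lemma 2 applies with $b_j=\beta_j$. Since $r_j\le a2^{-L}\lambda_j$,
$$\mathbb E\|G'\|\le\sum_{k\in\mathcal B}\lambda_{j(k)}^{1/16}r_{j(k)}\le a2^{-L}\sum_{k\in\mathcal B}R_k^2.$$
For $k\in\mathcal B$,
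$$R_k^2\le R_k^2\bar w_k+R_k^2\sqrt{D_k}\le R_k^2\bar w_k+R_k^4\zeta_k+D_k/\zeta_k.$$
By (12), $\mathbb E\|G'\|\le a(\Xi+C)$. Now $\Gamma\le13\,\mathbb E\|G+G'\|$ gives (10). ■

***Lemma 5:*** With $A$ and $G$ as in Lemma 4, the vector $Y=A\nabla V(z)$ satisfies $\mathbb E_t\|Y\|\le\mathbb E\|G\|+Ca$.

*Proof:* First, we smooth the norm. The function $N(y)=\|T^{-1}y\|$ is convex, and it is $r_{j(k)}$-Lipschitz in $y_k$. Let $\xi$ have independent centered Gaussian coordinates with standard deviations $\beta_{j(k)}$, and put $\tilde N(y)=\mathbb EN(y+\xi)$. Then
$$N\le\tilde N\le N+\sum_j2^jr_j\beta_j\le N+13a.\tag{13}$$
The Hessian $H=\nabla^2\tilde N(y)$ is positive semidefinite, and
$$\beta_{j(l)}H_{kl}=\mathbb E\big[\partial_kN(y+\xi)\,\xi_l/\beta_{j(l)}\big].$$
Bessel's inequality gives $\sum_l\beta_{j(l)}^2H_{kl}^2\le r_{j(k)}^2$. Let $H^{ij}$ be the block with rows in level $i$ and columns in level $j$. Uniformly in $y$,
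$$\|H^{ij}\|_{\rm HS}\le2^{i/2}r_i\lambda_j^{1/8}.\tag{14}$$

Next, we interpolate. Take $G$ independent of $z$, and let $\mathbb E_t$ average over $G$ as well. Put $\Psi(x)=\tilde N(Tx)$ and $Z_s=\sqrt s\,Y+\sqrt{1-s}\,G$. Apply (7) to $\Phi=A\nabla\Psi(Z_s)$, and apply Gaussian integration by parts in $G$. For $0<s<1$, this gives
$$\frac d{ds}\mathbb E_t\Psi(Z_s)=\frac12\mathbb E_t\operatorname{tr}\big[\nabla^2\Psi(Z_s)\,(A\nabla^2VA-A)\big].$$
Let $\Delta=\operatorname{diag}(w_k(z_k)-\bar w_k)$ and $\mathcal E=TA\Delta AT^\top$. By (6), $\nabla^2V\preceq M_D+\Delta$, so $A\nabla^2VA-A\preceq A\Delta A$. Since $\nabla^2\Psi=T^\top HT\succeq0$, and both $H$ and $\mathcal E$ are symmetric,
$$\frac d{ds}\mathbb E_t\Psi(Z_s)\le\frac12\mathbb E_t\operatorname{tr}(H\mathcal E)\le\sum_{j\le i}\mathbb E_t\big[\|H^{ij}\|_{\rm HS}\|\mathcal E^{ij}\|_{\rm HS}\big].\tag{15}$$

Finally, we bound $\mathcal E$. Its entries
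$$\mathcal E_{ll'}=\sum_k(TA)_{lk}(TA)_{l'k}\big(w_k(z_k)-\bar w_k\big)$$
have posterior mean zero. By (6), the Brascamp–Lieb inequality applies to each of them. Summing over a block and using (9),
$$\mathbb E_t\|\mathcal E^{ij}\|_{\rm HS}^2\le\sum_k|T_iAe_k|^2\,|T_jAe_k|^2\zeta_k\le2^i\lambda_i^{1/8}\lambda_j^{-1/2}.$$
By (14), the right side of (15) is therefore at most
$$\sum_{j\le i}2^ir_i\,\lambda_i^{1/16}\lambda_j^{-1/8}\le Ca\sum_j\lambda_j^{-1/16}\le Ca.$$
Integrating over $s$ and using (13) completes the proof. ■

***Lemma 6:*** For every transcript and every $\hat z\in\mathbb R^n$,
$$\mathbb E_t\|z-\hat z\|\ge c\,\Gamma\,(1+\Xi)^{-3/2}.$$

*Proof:* Let $\psi(x)=\mathbb E\|x+G/2\|$, and let $\partial(x)$ denote a subgradient of the norm at $x$. Gaussian integration by parts, convexity and the symmetry of $G$ give
$$\operatorname{tr}(A\nabla^2\psi(x))=4\,\mathbb E\langle\partial(x+G/2),G/2\rangle\ge4(\psi(x)-\|x\|)\ge2\,\mathbb E\|G\|-4\|x\|.$$
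Apply (7) to $\Phi=A\nabla\psi(z-\hat z)$. Since $\nabla\psi$ lies in the dual unit ball, the left side of (7) is at most $\mathbb E_t\|Y\|$. Lemma 5 then yields
$$4\,\mathbb E_t\|z-\hat z\|\ge2\,\mathbb E\|G\|-\mathbb E_t\|Y\|\ge\mathbb E\|G\|-Ca.\tag{16}$$

It remains to bound $a$. For $1\le i\le2^{j_*}$, let $U_i=2\langle\varphi_i,z-\hat z\rangle/r_{j_*}$. By (2), $\partial_iU_i=1$. By (7) and (6),
$$\mathbb E_t(\partial_iV)^2=\mathbb E_t\partial_i^2V\le2+\bar w_i.$$
Apply (7) to $e_i$ times the truncation of $U_i/s$ to $[-1,1]$. This gives $\Pr(|U_i|<s\mid t)\le s\sqrt{2+\bar w_i}$, and hence $\mathbb E_t|U_i|\ge1/(4\sqrt{2+\bar w_i})$.

For these indices, $2^{-j_*}\le2^{-L}R_i^2$, so the average of the $\bar w_i$ is at most $\Xi$. By (2) and Jensen's inequality,
$$\mathbb E_t\|z-\hat z\|\ge\frac{a}{8\sqrt{2+\Xi}}.\tag{17}$$
Substituting (16) and (17) into (10) proves the lemma. ■

### D. Proof of Theorem 1

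*1) Upper Bounds:* Choose designs with $\mathbb E\|G_1\|\le2\Gamma$ and $\sigma(G_2)\le2\Lambda$. Define $G$ by $|\mu|_G^2=(|\mu|_{G_1}^2+|\mu|_{G_2}^2)/2$. It is a design, and its covariance is at most twice that of either $G_i$. Therefore $\mathbb E\|G\|\le3\Gamma$ and $\sigma(G)\le3\Lambda$. Both upper bounds follow from Proposition 1, (3) and $\kappa\ge\epsilon/3$. This step works for every $q>0$.

*2) The Term $\Gamma$:* Use the prior of Section IV-C. By (8), $\Xi\le C$ with probability at least $0.9$. Lemma 6 and (5) then give $\mathcal R^*\ge c\Gamma/\sqrt m$.

Now suppose that a protocol has tolerance level $\theta$ at confidence $1-e^{-q}>0.63$, and put $\vartheta=2\theta/\tau$. By (5), $\|z-\hat z\|\le\vartheta$ with probability at least $0.63$. The transcripts for which this event has posterior probability at least $0.55$ thus have probability at least $0.08/0.45>0.1$. One of them also satisfies $\Xi\le C$. Its posterior is log-concave by (6), so Borell's lemma and Lemma 6 give
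$$\Gamma\le C\vartheta.\tag{18}$$

*3) The Term $\sqrt q\,\Lambda$:* We keep the protocol and change the prior. Choose $j_0\ge1$ with $q<2^{j_0}\le2q$. Take $n=\min\{K,2^{j_0}\}-1$ and $R_k=8\sqrt q$ in (4). This is allowed because $\sum_kR_k\le16q^{3/2}\le16\sqrt m$. Let $z$ be a standard Gaussian vector conditioned on the box. The inner box $\mathcal I=[-4\sqrt q,4\sqrt q]^n$ has prior probability at least $1-4qe^{-8q}>0.99$.

Fix a transcript. The posterior potential now satisfies $\nabla^2V\preceq M:=J+I$. Let $G\sim N(0,M^{-1})$. Since $M_{kk}\le2$, Lemma 2 applies with $\mathcal B=\{n+1,\dots,K-1\}$ and $b_j=2^{-(j-j_0)/2}$ for $j\ge j_0$. Moreover,
$$\sigma(G')^2\le\sum_{j=j_0}^L2^{(j-j_0)/2}\,2^jr_j^2\le4a^2/q.$$
Hence $\Lambda\le13(\sigma(G)+2a/\sqrt q)$. By (1) on $\{x_0,\dots,x_n\}$, there is an $h\in\mathbb R^n$ with
$$h^\top Mh=q,\qquad\|h\|\ge\sqrt q\,\Lambda/13-2a.$$

Suppose that $\sqrt q\,\Lambda/13-2a>2\vartheta$, and let $\mathcal U=\{z\in\mathcal I:\|z-\hat z\|\le\vartheta\}$. Since $|h|\le\sqrt q$, the sets $\mathcal U+h$ and $\mathcal U-h$ lie in the box. They are disjoint, and $\|z-\hat z\|>\vartheta$ on both. For $z\in\mathcal U$, the Hessian bound gives $V(z+h)+V(z-h)\le2V(z)+q$. Consequently,
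$$e^{-V(z+h)}+e^{-V(z-h)}\ge2e^{-q/2}e^{-V(z)}.$$
Integrate over $\mathcal U$ and then average over transcripts. The failure probability $p=\Pr(\|z-\hat z\|>\vartheta)$ satisfies
$$p\ge2e^{-q/2}(0.99-p).$$
By (5), $p\le e^{-q}\le1/e$. The right side therefore exceeds $e^{-q/2}>p$, a contradiction.

Thus $\sqrt q\,\Lambda\le26(\vartheta+a)$, which is at most $C\vartheta$ by (3) and (18). Since $\vartheta=64\sqrt m\,\theta$, the theorem follows. ■

## V. Performance Evaluation

We evaluate the tolerance level analytically, under the assumptions of Theorem 1.

### A. Content Taxonomies

A *taxonomy* is a rooted tree whose leaves are the files. Each internal node has a positive label, at most half that of its parent. The distance between two files is the label of their lowest common ancestor.

Restrict the tree to the leaves in $S$ and suppress nodes with one child. Identify each node with its set of leaves, and let $\ell_v$ be the label of the parent $v^-$ of $v$. Define
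$$\Theta_\gamma=\max_\nu\sum_{v\ne\mathrm{root}}\big(\ell_v^2\,\nu(v)\big)^\gamma,\qquad\gamma\in\{1/3,1/2\}.$$
This is a concave maximization over distributions $\nu$ on $S$.

***Proposition 2:*** For every taxonomy, $\Gamma\asymp\Theta_{1/3}^{3/2}$ and $\Lambda\asymp\Theta_{1/2}$.

*Proof:* A maximizer $\nu$ has full support, because $s^\gamma$ has infinite slope at zero. Put $b_v=(\ell_v^2\nu(v))^\gamma/(\nu(v)\Theta_\gamma)$. By the Lagrange condition, $\sum_{v\ni x}b_v$ is the same for all leaves $x$. Averaging over $\nu$ shows that it equals one.

Pick a leaf $x_v\in v$ for each node. With independent standard Gaussians $\xi_v$, the Cauchy–Schwarz inequality shows that
$$G=2\sum_vb_v^{-1/2}\xi_v(\delta_{x_v}-\delta_{x_{v^-}})$$
is a design. For $\gamma=1/3$, it has $\mathbb E\|G\|\le2\sum_v\ell_vb_v^{-1/2}=2\Theta_{1/3}^{3/2}$. For $\gamma=1/2$, it has $\sigma(G)^2\le4\sum_v\ell_v^2/b_v=4\Theta_{1/2}^2$.

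Conversely, let $G$ be any design and put $s_v=s_G(\mathbf 1_v)$. Every function $\frac14\sum_v\pm\ell_v\mathbf 1_v$ is 1-Lipschitz. Optimizing and averaging over the signs, respectively, gives
$$\sum_v\ell_vs_v\le C\,\mathbb E\|G\|,\qquad\sum_v\ell_v^2s_v^2\le16\,\sigma(G)^2.$$
Let $\nu_v$ be $\nu$ conditioned on $v$. Orthogonality of martingale increments gives
$$\sum_v\nu(v)|\nu_v-\nu_{v^-}|_G^2=\sum_x\nu(x)|\delta_x-\nu|_G^2\le1.$$
Call $v$ *light* if $\nu(v)\le\nu(v^-)/2$. For a light node,
$$1/2\le\langle\mathbf 1_v,\nu_v-\nu_{v^-}\rangle\le s_v|\nu_v-\nu_{v^-}|_G.$$
Thus $\sum_{v\text{ light}}\nu(v)/s_v^2\le4$, and Hölder's inequality yields
$$\sum_{v\text{ light}}(\ell_v^2\nu(v))^{1/3}\le C(\mathbb E\|G\|)^{2/3},\qquad\sum_{v\text{ light}}(\ell_v^2\nu(v))^{1/2}\le C\sigma(G).$$
The other nodes form chains, with at most one chain hanging from each light node and one from the root. The terms decrease geometrically along a chain. A chain below a light node therefore contributes at most $C$ times that node's term. The chain below the root contributes at most $C\operatorname{diam}(S)^{2\gamma}$. Testing with a distance function shows that $\mathbb E\|G\|$ and $\sigma(G)$ are at least $c\operatorname{diam}(S)$, which absorbs this last term. ■

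### B. Privacy and Performance Analysis

*1) Effect of the catalog geometry:* Consider the complete binary taxonomy with label $2^{-j}$ at depth $j$, and let $l=\lfloor\log_2K\rfloor$. The set $S$ meets every node of depth $l$, and it meets each node of depth $l+1$ at most once. Each depth contributes at most $2^{2/3}$ to $\Theta_{1/3}$. Equality holds at depths $1,\dots,l$ when the nodes of depth $l$ have equal mass. The contribution of depth $j$ to $\Theta_{1/2}$ is at most $2^{1-j/2}$. Therefore
$$\theta^*(1-e^{-q})\asymp\frac{(\log K)^{3/2}+\sqrt q}{\epsilon\sqrt Q}.$$

Now let the files lie on a line. As in [6], use the dyadic intervals $E$ of the ordered set $S$, which form $l'=\lceil\log_2K\rceil+1$ layers. The norm $|\mu|_G^2=\sum_E\mu(E)^2/(2l')$ defines a design. A prefix of $S$ is a disjoint union of at most $l'$ such intervals, so its $G$-mass has standard deviation at most $\sqrt2\,l'$. On a line, $\|G\|$ is the integral of the absolute prefix mass. Hence $\Gamma\le C\varnothing\log K$.

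The binary taxonomy and $F$ equally spaced points of $[0,1]$ both have covering numbers of order $\min\{F,1/r\}$ at each scale $r\le1$. Yet their minimax errors differ by a factor of at least $c\sqrt{\log K}$. Covering numbers, known up to constants, thus cannot replace $\Gamma$ in Theorem 1.

*2) Comparison with the dBitFlip tolerance level:* Suppose that all users are sampled, that each reports four bits as in the experiments of [1], and that the failure probabilities are fixed. The tolerance level in equation (26) of [1] is then of order $\varnothing\sqrt{F\log F/m}$, in the normalization $\varnothing=F$ used there. On a line, since $\Lambda\le C\Gamma$, ours is
$$O\Big(\varnothing\,\frac{\log\min\{F,\sqrt m+2\}}{\sqrt m}\Big).$$

On the other hand, suppose that all pairwise distances equal $\varnothing$ and that $m\ge F^2$. Then $a\ge\varnothing F/2$, so (3) and Theorem 1 give $\theta^*\ge c\,\varnothing F/\sqrt m$. For large $F$, this exceeds the tolerance level of [1]. That formula therefore cannot be valid for every ground metric, with any private mechanism.

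## VI. Conclusion

We have determined the minimax Kantorovich error of locally private popularity estimation within universal constants on every finite metric space, for $\epsilon\le2$ and $Q\epsilon^2\ge1$. The same holds for the tolerance level at failure probabilities between $\exp(-(Q\epsilon^2)^{1/3})$ and $1/e$. For smaller failure probabilities we have proved only the upper bound, and large privacy budgets are not treated. A near-optimal design for a taxonomy comes from two concave programs. We do not know whether one can be computed in polynomial time for every metric.
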